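\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[top=0.8in,bottom=1in,left=1in,right=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Finite Escape Times and a Diagonal Stability Threshold\\ in Multichannel Adaptive Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the passivity condition can be relaxed in the multichannel adaptive synchronization algorithm of Shafi and Arcak, in which each channel has its own graph and its own link weights. For scalar channels, and apart from a set of matrices of measure zero, the limit is diagonal stability of the high-frequency gain matrix $CB$. We first show that whenever $CB$ has a negative diagonal stability margin, there is a network of stable linear systems whose states and weights escape to infinity in finite time. If, in addition, no principal minor of $CB$ vanishes, then on a suitable network this happens for every vector field of subquadratic growth, from zero initial weights and an open set of initial states. If the principal minors are positive, all adaptation gains can be taken equal to one. We next show that a positive margin guarantees synchronization on all connected graphs, for Lipschitz systems whose zero dynamics contract in a constant metric. In a three-channel example, six nodes suffice to reach the threshold, although $CB$ is D-stable on both sides of it.
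\end{abstract}

\section{Introduction}

The coupling strength needed to synchronize a network depends on the whole graph, which the individual nodes do not know. Adaptive laws avoid this difficulty by letting each link increase its weight as long as its endpoints disagree. Their appeal rests on guarantees that hold for every connected graph. It is therefore important to know which node dynamics admit such a guarantee.

In \cite{delellis}, the authors analyzed link-based adaptation with full-state coupling over one graph. In \cite{shafi}, Shafi and Arcak allowed output coupling through several channels, each with its own graph and separately updated weights. They assumed an incremental passivity property which includes the equation $PB=C^T\Omega$, where $B$ and $C$ are the input and output matrices, $P$ is positive definite, and $\Omega$ is positive diagonal. This equation forces $\Omega CB$ to be symmetric, which for three or more scalar channels confines $CB$ to a set of measure zero. For two linear nodes, the problem reduces to high-gain stabilization of one plant with a diagonal gain matrix. In \cite{sun}, the authors solved that adaptive problem when the full state is measured and the input matrix is an H-matrix with positive diagonal. They also showed that a negative diagonal entry can defeat large diagonal gains. In \cite{sun2}, the H-matrix condition was applied to minimum-phase plants with prescribed time-varying gains. For static weights, \cite{sorrentino} studied networks with several graphs and identified cases, such as commuting Laplacians, in which the stability problem decomposes into small ones.

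In this note, we prove a converse theorem for the algorithm of \cite{shafi} with scalar channels. If $CB+sI$ fails to be diagonally stable for some $s>0$, then there is a network on which the algorithm produces a finite escape time (Theorem \ref{escape}). When the principal minors of $CB$ are positive, the escape needs no special tuning. It occurs with unit adaptation gains and zero initial weights, on an open set of initial states, and for every vector field of subquadratic growth. This includes nodes that would synchronize by themselves if left uncoupled. We then show that the converse is sharp: for Lipschitz nodes with contracting zero dynamics, diagonal stability of $CB$ suffices on all connected graphs, with no symmetry requirement (Theorem \ref{sync}).

To our knowledge, no earlier result shows that diagonal stability is needed for this algorithm. The obstruction differs from the one in \cite{sun}, since it is present even when every positive static diagonal gain is stabilizing. The closest precedents are algebraic. Diagonal stability has a dual characterization \cite{bbp}, which is our starting point, and a characterization by Hadamard products with arbitrary Gram matrices \cite{kraaij}. In a similar spirit, diagonal scaling becomes necessary in robust control when the perturbations range over a large enough class of operators \cite{shamma}. Here the only operators available are graph Laplacians, and their weights are generated by the update law. We show that paths already detect a negative diagonal stability margin, and that the instability can be made self-sustaining and attracting. The proof also borrows the gain ordering of Fisher and Fuller \cite{ff}, the study of blow-up by linearization at a self-similar solution (see, e.g., \cite{goriely}), and the expansion of random Cayley graphs \cite{alon}.

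\section{Multichannel Compartmental ODEs}

Let $\mathcal{G}^{(1)},\dots,\mathcal{G}^{(m)}$ be undirected graphs on the nodes $i=1,\dots,N$. The system of \cite[Remark 1]{shafi} is
\begin{eqnarray}
\dot x_i&=&f(x_i)+\sum_{q=1}^m B^{(q)}\sum_{j=1}^N k^{(q)}_{ij}\,\big(y_j^{(q)}-y_i^{(q)}\big),\qquad y_i^{(q)}=C^{(q)}x_i,\label{sys}\\
\dot k_{ij}^{(q)}&=&\gamma_{ij}^{(q)}\,\big(y_i^{(q)}-y_j^{(q)}\big)^2,\label{law}
\end{eqnarray}
where $x_i\in\R^n$ and $f:\R^n\to\R^n$ is continuously differentiable. Each link of $\mathcal{G}^{(q)}$ carries one weight $k_{ij}^{(q)}=k_{ji}^{(q)}$ and one adaptation gain $\gamma^{(q)}_{ij}>0$, and all other weights are zero. We take the channels to be scalar, so that $B^{(q)}$ is the $q$th column of $B\in\R^{n\times m}$ and $C^{(q)}$ is the $q$th row of $C\in\R^{m\times n}$. We write
\[
G:=CB .
\]

We index the links of all $m$ graphs by $e=1,\dots,M$ and denote the channel of $e$ by $q(e)$. If $e$ is oriented from $i$ to $j$, its incidence vector $b_e\in\R^N$ has entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. Let $\cB$ have the columns $b_e\otimes B^{(q(e))}$, and let $\cC$ have the rows $b_e^T\otimes C^{(q(e))}$. Stacking the $x_i$ in $x$ and the $f(x_i)$ in $F(x)$, we rewrite (\ref{sys})-(\ref{law}) as
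\begin{equation}\label{compact}
\dot x=F(x)-\cB K\cC x,\qquad \dot k_e=\gamma_e(\cC x)_e^2,\qquad K=\diag(k_e).
\end{equation}
The links interact through the matrix
\begin{equation}\label{H}
H:=\cC\cB,\qquad H_{ee'}=G_{q(e)q(e')}\,b_e^Tb_{e'}.
\end{equation}
We say that a solution \emph{escapes} if the output error $|\cC x(t)|$ and the largest weight $\max_e k_e(t)$ both tend to infinity as $t$ approaches a finite time.

We call $G$ \emph{diagonally stable} if $\Omega G+G^T\Omega>0$ for some positive diagonal $\Omega$, and \emph{D-stable} if $-GD$ is Hurwitz for every positive diagonal $D$. Define the diagonal stability margin
\begin{equation}
\delta(G):=\sup\{s\in\R:\ G-sI\ \mbox{is diagonally stable}\}.
\end{equation}
Then $\delta(G+sI)=\delta(G)+s$, and $G$ is diagonally stable exactly when $\delta(G)>0$. The Borel set $\{G:\delta(G)=0\}$ meets each line parallel to $I$ once, so it has measure zero.

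\begin{theorem}\label{escape}
Suppose that $\delta(G)<0$.

(a) There exist $N$, a path through all $N$ nodes in each channel, gains $\gamma_e>0$, and $x^*\in\R^{Nn}$ with the following property. If $f(x)=-cx$ with $c\ge0$, then the solution with $k(0)=0$ and $x(0)=sx^*$ escapes for every $s>c$.

(b) If no principal minor of $G$ is zero, then there exist $N$, connected graphs, gains $\gamma_e>0$, and a nonempty open cone $\mathcal{U}\subset\R^{Nn}$, all depending only on $B$ and $C$, with the following property. For every $f$ such that
\begin{equation}\label{growth}
|f(x)|=o(|x|^2)\quad\mbox{as }|x|\to\infty,
\end{equation}
and every $k(0)$, there is an $R$ such that all solutions with $x(0)\in\mathcal{U}$ and $|x(0)|>R$ escape. If all principal minors of $G$ are positive, one can take $\gamma_e=1$ on every link. Otherwise one can take $N=2$.
\end{theorem}

The proof uses four lemmas. The first finds graphs on which $H$ reverses the sign of a vector.

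\begin{lemma}\label{paths}
If $\delta(G)<0$, then there exist $N\ge2$, an oriented path through all $N$ nodes in each channel, a nonempty set of channels $Q$, and $\varphi\in\R^M$ such that
\begin{equation}\label{reversal}
\varphi_e>0>(H\varphi)_e\quad\mbox{if }q(e)\in Q,\qquad \varphi_e=(H\varphi)_e=0\quad\mbox{if }q(e)\notin Q.
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{paths}:}
Choose $s>0$ such that $G_s=G+sI$ is not diagonally stable. As in \cite{bbp}, we separate the convex cone $\{\Omega G_s+G_s^T\Omega:\ \Omega \mbox{ positive diagonal}\}$ from the open cone of positive definite matrices. This gives a nonzero positive semidefinite $X$ with $\operatorname{tr}(\Omega G_sX)\le0$ for all such $\Omega$, and hence $(GX)_{qq}\le-sX_{qq}$ for all $q$. Write $X_{qq'}=a_q^Ta_{q'}$ with $a_q\in\R^m$, and set
\[
g_q:=-\sum_{q'}G_{qq'}a_{q'} .
\]
Then the $a_q$ are not all zero, and $a_q^Tg_q>0$ whenever $a_q\ne0$. Among all families $(a_q)$ with these two properties, take one for which $Q=\{q:a_q\neq0\}$ is largest. We must have $g_q=0$ for $q\notin Q$, since otherwise replacing $a_q$ by a small positive multiple of $g_q$ would enlarge $Q$ and preserve both properties. After applying one generic orthogonal matrix to all the $a_q$, we may also assume that $g_q^T\xi\neq0$ for all $q\in Q$ and all nonzero $\xi\in\Z^m$.

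Let $\xi_1,\dots,\xi_N$ be the points of the lattice $h\Z^m$ in the closed unit ball $\mathbb{B}$, where $h>0$ is small. Define $u^{(q)},w^{(q)}\in\R^N$ by
\[
u^{(q)}_i=a_q^T\xi_i,\qquad w_i^{(q)}=g_q^T\xi_i .
\]
By symmetry, $\sum_iu_i^{(q)}=0$. Fix $q\in Q$ and put $g=g_q/|g_q|$. We claim that, for small $h$,
\begin{equation}\label{caps}
\sum_{i:\ g^T\xi_i>c}u_i^{(q)}>0
\end{equation}
for every $c$ such that the sum includes some but not all of the nodes.

Since $a_q^Tg>0$, there is a $c_0\in(0,1)$ such that $a_q^T\xi>0$ on the cap $\{\xi\in\mathbb{B}:g^T\xi\ge c_0\}$. If $c\ge c_0$, all terms in (\ref{caps}) are positive. If $c\le-c_0$, all omitted terms are negative, and the sum over all nodes is zero. If $|c|\le c_0$, then $h^m$ times the sum differs by $O(h)$, uniformly in $c$, from
\[
\int_{\mathbb{B}\cap\{g^T\xi>c\}}a_q^T\xi\,d\xi=(a_q^Tg)\int_{\mathbb{B}\cap\{g^T\xi>|c|\}}g^T\xi\,d\xi
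\ \ge\ (a_q^Tg)\int_{\mathbb{B}\cap\{g^T\xi>c_0\}}g^T\xi\,d\xi\ >0 .
\]
This proves the claim.

For $q\in Q$ the entries of $w^{(q)}$ are distinct. Let $\mathcal{G}^{(q)}$ be the path that visits the nodes in decreasing order of $w^{(q)}$, oriented in that order. On its $j$th link, let $\varphi_e$ be the sum of $u^{(q)}$ over the first $j$ nodes, which is positive by (\ref{caps}). For $q\notin Q$ we have $u^{(q)}=w^{(q)}=0$, and we take any path and $\varphi_e=0$. In all channels, $\sum_{q(e)=q}\varphi_eb_e=u^{(q)}$. Therefore
\begin{equation}\label{drop}
(H\varphi)_e=b_e^T\sum_{q'}G_{q(e)q'}u^{(q')}=-b_e^Tw^{(q(e))},
\end{equation}
and (\ref{reversal}) follows. \hfill$\Box$
\medskip

We next consider (\ref{compact}) for arbitrary matrices $\cB\in\R^{d\times M}$, $\cC\in\R^{M\times d}$ and gains $\gamma_e\ge0$. We call $x^*\neq0$ a \emph{profile} if
\begin{equation}\label{profile}
Ax^*=-x^*,\qquad\mbox{where}\quad A:=\cB\diag(k^*_e)\,\cC,\quad k_e^*:=\gamma_e(\cC x^*)_e^2 .
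\end{equation}
When $F=0$, a profile gives the explicit solution
\begin{equation}\label{sectan}
x(t)=x^*\sec t,\qquad k(t)=k^*\tan t .
\end{equation}
Define the open set
\[
\cS:=\{\sigma\in\mathbb{C}:\ \mbox{both roots of }\lambda^2+(2+\sigma)\lambda+1+3\sigma\mbox{ have negative real part}\},
\]
and note that $\cS\cap\R=(-1/3,\infty)$. We call a profile \emph{attracting} if $-1$ is an algebraically simple eigenvalue of $A$ and all other eigenvalues lie in $\cS$.

\begin{lemma}\label{attract}
Let $x^*$ be an attracting profile.

(i) For all nonnegative gains close enough to $\gamma$ there is an attracting profile, which depends continuously on the gains and equals $x^*$ at $\gamma$.

(ii) There is an open cone $\mathcal{U}\ni x^*$ such that, for every continuously differentiable $F$ with $|F(x)|=o(|x|^2)$ and every $k(0)$, all solutions of (\ref{compact}) with $x(0)\in\mathcal{U}$ and $|x(0)|$ large enough escape.
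\end{lemma}

\noindent{\bf Proof of Lemma \ref{attract}:}
Profiles are the nonzero solutions of $x+\cB\,(\gamma_e(\cC x)_e^3)_{e=1}^M=0$. The Jacobian of the left-hand side at $x^*$ is $I+3A$, which is invertible because $-1/3\notin\cS$. Part (i) follows from the Implicit Function Theorem and the continuity of eigenvalues.

For (ii), put $Z=(x,k)$ and write (\ref{compact}) as $\dot Z=\Phi(Z)+(F(x),0)$, where $\Phi$ is homogeneous of degree two. The point $Z^*=(x^*,k^*)$ satisfies $\Phi(Z^*)=Z^*$. With $\eta=\cC x^*$,
\begin{equation}\label{jac}
D\Phi(Z^*)-I=\begin{bmatrix}-A-I&-\cB\diag(\eta_e)\\ 2\diag(\gamma_e\eta_e)\,\cC&-I\end{bmatrix}.
\end{equation}
Taking a Schur complement, we find that its characteristic polynomial is
\[
(\lambda+1)^M\det\Big((\lambda+1)I+A+\frac{2}{\lambda+1}A\Big)=(\lambda+1)^{M-d}\prod_\sigma\big(\lambda^2+(2+\sigma)\lambda+1+3\sigma\big),
\]
where $\sigma$ runs over the eigenvalues of $A$ with multiplicity. The factor for $\sigma=-1$ is $(\lambda-1)(\lambda+2)$. Thus (\ref{jac}) has the simple eigenvalue $1$, and all its other eigenvalues have negative real part. By homogeneity, the eigenvector for $1$ is $Z^*$.

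Write $Z=\rho\vartheta$ with $|\vartheta|=1$, and change time by $d\tau=\rho\,dt$. Then
\begin{equation}\label{polar}
\frac{d\vartheta}{d\tau}=(I-\vartheta\vartheta^T)(\Phi(\vartheta)+p),\qquad \frac{d\log\rho}{d\tau}=\vartheta^T(\Phi(\vartheta)+p),\qquad p:=\frac{(F(x),0)}{\rho^2}.
\end{equation}
Suppose first that $p=0$. The point $\vartheta^*=Z^*/|Z^*|$ is then an equilibrium on the sphere. The linearization there is $|Z^*|^{-1}$ times the compression of (\ref{jac}) to the orthogonal complement of $Z^*$, so it is Hurwitz. A small sublevel set of a quadratic Lyapunov function gives a compact neighborhood $\mathcal{N}$ of $\vartheta^*$ on whose boundary the vector field points strictly inward. We take $\mathcal{N}$ so small that $\vartheta^T\Phi(\vartheta)$, $|\cC x|$ and $\max_ek_e$ are all at least some $2c>0$ on $\mathcal{N}$. By (\ref{sectan}), the trajectory from $\vartheta^0=(x^*,0)/|x^*|$ converges to $\vartheta^*$, so it lies in the interior of $\mathcal{N}$ at some time $\tau_0$.

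By Gronwall's inequality and the strictness of the inward condition, there is an $\epsilon\in(0,c)$, independent of $F$, with the following property. If $|\vartheta(0)-\vartheta^0|<2\epsilon$, then, as long as $|p|\le\epsilon$, we have $\vartheta(\tau)\in\mathcal{N}$ and $d\log\rho/d\tau\ge c$ for $\tau\ge\tau_0$. On $[0,\tau_0]$, again as long as $|p|\le\epsilon$, $\log\rho$ decreases by at most a constant $c'$. Define
\[
\mathcal{U}=\Big\{x\ne0:\ \Big|\frac{x}{|x|}-\frac{x^*}{|x^*|}\Big|<\epsilon\Big\}.
\]
Given $F$, choose $\rho_0>0$ such that $|p|\le\epsilon$ whenever $\rho\ge\rho_0$. Given $k(0)$, every sufficiently large $x(0)\in\mathcal{U}$ satisfies $|\vartheta(0)-\vartheta^0|<2\epsilon$ and $\rho(0)>e^{c'}\rho_0$. Then $\rho$ never falls to $\rho_0$, and it grows exponentially in $\tau$ after $\tau_0$. Hence the total time $\int_0^\infty d\tau/\rho$ is finite. Since $|\cC x|$ and $\max_e k_e$ are at least $2c\rho$ after $\tau_0$, the solution escapes. \hfill$\Box$
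\medskip

To place the eigenvalues of $A$ we use the following form of the argument in \cite{ff}.

\begin{lemma}\label{order}
Let $Y\in\R^{r\times r}$ have nonzero leading principal minors $\Delta_1,\dots,\Delta_r$, and put $\Delta_0=1$. Let $D=\diag(d_j)$ be positive. If all ratios $d_{j+1}/d_j$ are small enough, then the eigenvalues of $YD$ are real and simple, and their signs are those of $\Delta_j/\Delta_{j-1}$, $j=1,\dots,r$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{order}:}
As the ratios tend to zero,
\[
\det(\lambda I-YD)=\sum_{l=0}^r(-1)^l\,(\Delta_l+o(1))\,d_1\cdots d_l\,\lambda^{r-l}.
\]
Substitute $\lambda=d_js$ and divide by $d_1\cdots d_{j-1}d_j^{\,r-j+1}$. The result converges coefficientwise to $\pm s^{r-j}(\Delta_{j-1}s-\Delta_j)$, which changes sign at $\Delta_j/\Delta_{j-1}$. Thus there is a real root $d_j(\Delta_j/\Delta_{j-1}+o(1))$ for each $j$. These $r$ roots have different orders of magnitude, so they are distinct. \hfill$\Box$
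\medskip

Lemma \ref{order} requires nonzero minors, which $H$ need not have. We therefore temporarily give node $i$ a mass $\mu_i>0$, replacing $\cB$ and $H$ by
\[
\cB_\mu:=(\diag(\mu_i^{-1})\otimes I_n)\,\cB,\qquad H(\mu):=\cC\cB_\mu .
\]
A subscript $\cI$ denotes restriction to a set $\cI$ of links.

\begin{lemma}\label{generic}
Suppose that no principal minor of $G$ is zero and that the links in $\cI$ form a forest in each channel. Then $\det H_\cI(\mu)$ is a nonzero polynomial in $\mu_1^{-1},\dots,\mu_N^{-1}$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{generic}:}
We have $H_\cI(\mu)=E^T\Gamma E$, where $\Gamma=\diag(\mu_i^{-1})\otimes G$. The rows of $E$ are indexed by pairs $(i,q)$, and its column $e\in\cI$ is $b_e$ placed in channel $q(e)$. By the Cauchy--Binet formula,
\[
\det H_\cI(\mu)=\sum_{T,T'}\det E_T\,\det\Gamma_{T,T'}\,\det E_{T'},
\]
where $T$ and $T'$ are sets of $|\cI|$ rows. We have $\det E_T=\pm1$ if $T$ omits exactly one node, the root, from each tree in each channel, counting isolated nodes as trees. Otherwise $\det E_T=0$.

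Let $T_i=\{q:(i,q)\in T\}$. The factor $\det\Gamma_{T,T'}$ vanishes unless $|T_i|=|T'_i|$ for all $i$, and in that case it equals $\pm\prod_i\mu_i^{-|T_i|}\det G_{T_i,T_i'}$. Among the sets with $\det E_T\neq0$, the quantity $\sum_i i\,|T_i|$ has a unique minimizer $T^0$, obtained by rooting each tree at its highest-numbered node. Hence the monomial $\prod_i\mu_i^{-|T^0_i|}$ arises only from $T=T'=T^0$. Its coefficient is a product of principal minors of $G$, and is nonzero. \hfill$\Box$
\medskip

\noindent{\bf Proof of Theorem \ref{escape}:}
For part (a), take the paths and the vector $\varphi$ of Lemma \ref{paths}. Set
\[
x^*=-\cB\varphi,\qquad \eta=\cC x^*=-H\varphi .
\]
Choose $\gamma_e=\varphi_e/\eta_e^3>0$ if $q(e)\in Q$, and $\gamma_e=1$ otherwise. Then $k_e^*\eta_e=\varphi_e$ on every link, so $Ax^*=\cB\varphi=-x^*$ and $x^*$ is a profile. For $f(x)=-cx$, the solution from $(sx^*,0)$ is $x=\alpha(t)x^*$, $k=\beta(t)k^*$, where
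\[
\dot\alpha=(\beta-c)\alpha,\qquad \dot\beta=\alpha^2,\qquad\alpha(0)=s,\quad\beta(0)=0 .
\]
The quantity $\alpha^2-(\beta-c)^2$ is constant, so $\dot\beta=(\beta-c)^2+s^2-c^2$. If $s>c$, then $\beta$ and $\alpha$ tend to infinity in finite time.

For part (b), it suffices by Lemma \ref{attract}(ii) to construct a network that has an attracting profile. We do this in three steps.

\smallskip
\emph{Step 1: a negative minor.} We find connected graphs and integer masses such that all principal minors of $H(\mu)$ are nonzero and at least one is negative. If $G$ has a negative principal minor, we take two nodes of mass one and one link in each channel, so that $H=2G$.

Otherwise, we take the paths of Lemma \ref{paths} and let $\mathcal{J}=\{e:q(e)\in Q\}$. By Lemma \ref{generic} and continuity, there is a rational $\mu$ near $(1,\dots,1)$ such that no principal minor of $H(\mu)$ vanishes and all entries of $H_\mathcal{J}(\mu)\varphi_\mathcal{J}$ are negative. Then $(H_\mathcal{J}(\mu)+\diag(d_e))\varphi_\mathcal{J}=0$ for suitable $d_e>0$, and so
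\[
0=\det\big(H_\mathcal{J}(\mu)+\diag(d_e)\big)=\sum_{\cI\subset\mathcal{J}}\det H_\cI(\mu)\prod_{e\in\mathcal{J}\setminus\cI}d_e .
\]
The term for the empty set is positive, so some minor is negative. Multiplying $\mu$ by a common denominator changes none of these signs.

\smallskip
\emph{Step 2: an attracting profile for $(\cB_\mu,\cC)$.} Let $\cI$ be a minimal set with $\det H_\cI(\mu)<0$, and number its links $1,\dots,r$. All proper principal minors of $H_\cI(\mu)$ are positive. Put $k^*_j=\kappa\epsilon^j$ for $j\in\cI$, $k_e^*=0$ for $e\notin\cI$, and $K^*=\diag(k_e^*)$. By Lemma \ref{order}, for small $\epsilon>0$ the matrix $H_\cI(\mu)K^*_\cI$ has $r-1$ positive eigenvalues and one negative eigenvalue. Choose $\kappa>0$ so that the latter equals $-1$, and let $\eta\in\R^r$ be its eigenvector.

No entry of $\eta$ is zero. Indeed, if its support $\cI'$ were a proper subset of $\cI$, then $I+H_{\cI'}(\mu)K^*_{\cI'}$ would be singular, whereas the expansion of its determinant in principal minors has only positive terms. Extend $\eta$ by zero and set
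\[
x^*=-\cB_\mu K^*\eta,\qquad \gamma_e=k_e^*/\eta_e^2\ \ (e\in\cI),\qquad\gamma_e=0\ \ (e\notin\cI).
\]
Then $(\cC x^*)_e=\eta_e$ for $e\in\cI$, and (\ref{profile}) holds with $A=\cB_\mu K^*\cC$. The nonzero eigenvalues of $A$, with their multiplicities, are those of $H_\cI(\mu)K_\cI^*$. Hence $x^*$ is an attracting profile.

When the principal minors of $G$ are positive, we also need the local matrices
\begin{equation}\label{local}
A_i:=\sum_{e\ni i}\frac{k_e^*}{\mu_i}B^{(q(e))}C^{(q(e))}=BD_iC,
\end{equation}
where $D_i$ is diagonal and its $q$th entry is the sum of $k_e^*/\mu_i$ over the links of channel $q$ at node $i$. Each link belongs to one channel, so the nonzero entries of $D_i/\kappa$ have different orders in $\epsilon$. We apply Lemma \ref{order} to the corresponding principal submatrix of $G$, suitably reordered. It shows that for small $\epsilon$ the eigenvalues of $GD_i$, and hence those of $A_i$, lie in $[0,\infty)\subset\cS$. We fix $\epsilon$ small enough for this to hold at every node.

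By Lemma \ref{attract}(i), we may now perturb $\gamma$ so that \emph{all} gains are positive and rational, while keeping an attracting profile. We retain the notation $x^*,k^*,A,A_i$ for the perturbed quantities. In the two-node case this finishes the proof. In the other case we take the perturbation so small that the eigenvalues of every $A_i$ remain in $\cS$.

\smallskip
\emph{Step 3: unit masses and unit gains.} Choose a rational $c>0$ so small that $\pi_e:=c\gamma_e/(\mu_i\mu_j)<1$ for each link $e=\{i,j\}$. Let $\nu$ be a large integer such that every $\pi_e\nu$ is an integer, and let $S_e\subset\Z_\nu$ be sets of size $\pi_e\nu$, to be selected. The new network has the nodes
\[
(i,l,s),\qquad 1\le i\le N,\quad 1\le l\le\mu_i,\quad s\in\Z_\nu .
\]
For each old link $e$, oriented from $i$ to $j$, we join $(i,l,s)$ and $(j,l',s')$ in channel $q(e)$ whenever $s'-s\in S_e$. All masses and all adaptation gains are equal to one.

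Define $\hat x_{(i,l,s)}=x_i^*/\sqrt{c\nu}$. The weight that (\ref{profile}) associates with $\hat x$ on each copy of $e$ is
\[
\frac{(\cC x^*)_e^2}{c\nu}=\frac{k_e^*}{\mu_i\mu_j|S_e|},
\]
and each copy of node $i$ meets $\mu_j|S_e|$ copies of $e$. The corresponding matrix $\hat A$ therefore acts by
\begin{equation}\label{lift}
(\hat Av)_{(i,l,s)}=A_iv_{(i,l,s)}-\sum_{e\ni i}\frac{k_e^*}{\mu_i}B^{(q(e))}C^{(q(e))}\,\bar v_e(i,s),
\end{equation}
where $\bar v_e(i,s)$ is the average of $v$ over the neighbors of $(i,l,s)$ through copies of $e$.

The complexified state space is the direct sum of the subspaces $\{v:\ v_{(i,l,s)}=\chi(s)v_{i,l}\}$, where $\chi$ runs over the characters of $\Z_\nu$. Each has dimension $n\sum_i\mu_i$, independent of $\nu$. On such a subspace,
\[
\bar v_e(i,s)=\chi(s)\,\hat S_e(\chi)\,\frac1{\mu_j}\sum_{l'}v_{j,l'},\qquad \hat S_e(\chi):=\frac1{|S_e|}\sum_{s'\in S_e}\chi(s'),
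\]
with $\hat S_e(\chi)$ conjugated if $e$ is oriented from $j$ to $i$. In particular, each subspace is invariant under $\hat A$.

Consider first the trivial character. On vectors that do not depend on $l$, $\hat A$ acts as $A$, which shows that $\hat x$ is a profile. On vectors with $\sum_lv_{i,l}=0$ for every $i$, it acts as a direct sum of copies of the $A_i$. For a nontrivial character, (\ref{lift}) differs from a fixed direct sum of copies of the $A_i$ by $O(\max_e|\hat S_e(\chi)|)$, with a constant independent of $\nu$. Since $\cS$ is open, there is an $\epsilon_0\in(0,1)$, independent of $\nu$, such that $\hat x$ is attracting provided that
\begin{equation}\label{bias}
|\hat S_e(\chi)|\le\epsilon_0\quad\mbox{for all $e$ and all nontrivial }\chi .
\end{equation}

Choose each $S_e$ uniformly at random among the sets of its size. Hoeffding's inequality \cite[Theorems 2 and 4]{hoeffding} states that the mean of $L$ samples, drawn without replacement from numbers in $[-1,1]$ with mean zero, exceeds $t$ in modulus with probability at most $2\exp(-Lt^2/2)$. We apply it to the real and imaginary parts of each nontrivial $\chi$. The probability that (\ref{bias}) fails is then at most $4\nu\sum_e\exp(-\pi_e\nu\epsilon_0^2/4)$, which is less than one for large $\nu$.

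Finally, (\ref{bias}) implies that $S_e$ lies in no coset of a proper subgroup of $\Z_\nu$. Thus $S_e-S_e$ generates $\Z_\nu$, and the copies of $e=\{i,j\}$ connect all copies of $i$ and $j$. Since the old graphs are connected, so are the new ones. \hfill$\Box$

\begin{remark}
The theorem of \cite{shafi} is stated for bounded solutions, and its proof bounds the weights and the deviations from the average. These bounds are what fails in Theorem \ref{escape}. Some loss of boundedness is unavoidable in a counterexample: if the states and the weights are both bounded, then (\ref{law}) and Barbalat's Lemma give $\cC x(t)\to0$ for any $G$. Theorem \ref{escape} makes no claim about vector fields that violate (\ref{growth}), such as those with cubic damping.
\end{remark}

\begin{remark}
Neither additional links nor a different exponent removes the obstruction. By Lemma \ref{attract}(i), all missing links can be added with small gains. Part (b) therefore also holds with the complete graph in every channel, if unequal gains are allowed. For the laws $\dot k_e=\gamma_e|(\cC x)_e|^p$ with $p\ge1$, of the type used in \cite{sun}, take $f=0$ and $\gamma_e=\varphi_e/\eta_e^{p+1}$ for $q(e)\in Q$ in the proof of part (a). Then $\dot\beta=\alpha^p=s^p+p\beta^2/2$, and the solution escapes for every $s>0$.
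\end{remark}

\section{Diagonally Stable Coupling}

We now show that the hypothesis $\delta(G)<0$ in Theorem \ref{escape} locates the threshold correctly. Let $J(x)$ be the Jacobian of $f$, let $\bar x$ be the average of $x_1,\dots,x_N$, and put $\tilde x_i=x_i-\bar x$ and $\tilde y_i=C\tilde x_i$.

\begin{assumption}\label{zero}
There exist a convex set $\mathcal{X}\subset\R^n$ on which $J$ is bounded, constants $\theta,\epsilon>0$, a matrix $P=P^T>0$, and a matrix $\Lambda\in\R^{m\times m}$ such that
\begin{eqnarray}
&&PJ(x)+J(x)^TP\le\theta C^TC-\epsilon I\qquad\forall x\in\mathcal{X},\label{A1}\\
&&PB=C^T\Lambda.\label{A2}
\end{eqnarray}
\end{assumption}

When $G$ is invertible, (\ref{A1})-(\ref{A2}) express contraction of the zero dynamics in a constant metric. If $C$ is invertible, every globally Lipschitz $f$ satisfies the assumption with $\mathcal{X}=\R^n$. In contrast with \cite{shafi}, the multiplier $\Lambda$ is unrestricted. On the other hand, \cite{shafi} needs neither the term $-\epsilon I$ nor the bound on $J$, so neither result contains the other.

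\begin{theorem}\label{sync}
Suppose that $\delta(G)>0$, that Assumption \ref{zero} holds, and that every graph $\mathcal{G}^{(q)}$ is connected. Let the gains $\gamma_e>0$ and the initial weights be arbitrary. If a solution of (\ref{sys})-(\ref{law}) satisfies $x_i(t)\in\mathcal{X}$ for all $i$ on its maximal interval of existence, then it exists for all $t\ge0$, its weights converge to finite limits, and $\tilde x_i(t)\to0$ for all $i$.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{sync}:}
Fix a positive $\Omega=\diag(\omega_q)$ with $\Omega G+G^T\Omega>0$. In particular, $G$ is invertible, and we define
\[
z_i=G^{-1}\tilde y_i,\qquad\zeta_i=\tilde x_i-Bz_i .
\]
Then $C\zeta_i=0$, so $\zeta_i^TPB=0$ by (\ref{A2}). Also $\sum_i\zeta_i=0$. Let $U=\sum_i\zeta_i^TP\zeta_i$ and $J_i=\int_0^1J(\bar x+s\tilde x_i)\,ds$. From (\ref{A1}) and the bound on $J$, we get
\begin{equation}\label{Udot}
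\dot U=2\sum_i\zeta_i^TP\big(f(x_i)-f(\bar x)\big)=2\sum_i\zeta_i^TPJ_i(\zeta_i+Bz_i)\le-\frac\epsilon2|\zeta|^2+c_1|z|^2
\end{equation}
for some $c_1>0$.

Let $z^{(q)},\tilde y^{(q)}\in\R^N$ collect the $q$th entries of the $z_i$ and the $\tilde y_i$. Both vectors are orthogonal to the vector of ones $\mathbf 1$. With the Laplacian $L^{(q)}(k)=\sum_{q(e)=q}k_eb_eb_e^T$, we have
\[
\dot z^{(q)}=-L^{(q)}(k)\,\tilde y^{(q)}+\phi^{(q)},\qquad\phi_i=G^{-1}C\Big(f(x_i)-\frac1N\sum_jf(x_j)\Big),
\]
and $|\phi|$ is at most a constant times $|z|+|\zeta|$. For a constant $\kappa>0$ to be selected, put $\hat k_e=\max\{k_e,\kappa\}$. Then
\[
\dot z^{(q)}=-L^{(q)}(\hat k)\,\tilde y^{(q)}+\psi^{(q)}+\phi^{(q)},\qquad \psi^{(q)}:=\sum_{q(e)=q}(\kappa-k_e)_+\,(\cC x)_e\,b_e .
\]
The error $\psi$ is square integrable on the maximal interval $[0,t_f)$, because the update law gives
\begin{equation}\label{budget}
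\int_0^{t_f}(\kappa-k_e)_+^2(\cC x)_e^2\,dt=\frac1{\gamma_e}\int_0^{t_f}(\kappa-k_e)_+^2\,\dot k_e\,dt\le\frac{(\kappa-k_e(0))_+^3}{3\gamma_e}.
\end{equation}

The usual proof that diagonal stability implies D-stability weights the state by the inverse gains. We use inverse Laplacians in the same way. Let $R^{(q)}(t)$ be the inverse of $L^{(q)}(\hat k(t))$ on $\mathbf 1^\perp$. Then $\|R^{(q)}\|\le1/(\kappa\lambda_2)$, where $\lambda_2>0$ is the smallest algebraic connectivity of the unweighted graphs. Moreover, $R^{(q)}$ is locally Lipschitz in $t$, and $\dot R^{(q)}\le0$ almost everywhere because the $\hat k_e$ are nondecreasing. Hence
\[
V=\sum_q\omega_q\,(z^{(q)})^TR^{(q)}z^{(q)}
\]
satisfies, almost everywhere,
\begin{eqnarray}
\dot V&\le&-\sum_iz_i^T(\Omega G+G^T\Omega)z_i+2\sum_q\omega_q(z^{(q)})^TR^{(q)}(\psi^{(q)}+\phi^{(q)})\nonumber\\
&\le&-c_2|z|^2+\frac{c_3}{\kappa}\big(|z|^2+|\zeta|^2+|\psi|^2\big),\label{Vdot}
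\end{eqnarray}
where $c_2,c_3>0$ do not depend on $\kappa$. Combining (\ref{Udot}) and (\ref{Vdot}) and choosing $\kappa$ large, we obtain
\[
\frac{d}{dt}\Big(V+\frac{c_2}{2c_1}U\Big)\le-c_4|\tilde x|^2+\frac{c_3}{\kappa}|\psi|^2
\]
for some $c_4>0$. By (\ref{budget}), $\tilde x$ is square integrable on $[0,t_f)$, and then (\ref{law}) shows that the weights are bounded.

Since $f$ is Lipschitz on $\mathcal{X}$, it follows that $|\dot x|\le c_5(1+|x|)$ and $|\dot{\tilde x}|\le c_5|\tilde x|$ for some $c_5$. The first bound gives $t_f=\infty$, and the monotone weights converge. The second shows that $|\tilde x|^2$ and its derivative are both integrable, so $\tilde x(t)\to0$. \hfill$\Box$
\medskip

A globally Lipschitz vector field satisfies (\ref{growth}). Theorems \ref{escape}(b) and \ref{sync} therefore give the following characterization.

\begin{corollary}\label{iff}
Suppose that Assumption \ref{zero} holds with $\mathcal{X}=\R^n$. Suppose also that $\delta(G)\ne0$ and that no principal minor of $G$ is zero, which excludes a set of matrices of measure zero. Then (\ref{sys})-(\ref{law}) has global solutions with synchronizing outputs for all $N$, all connected graphs, all adaptation gains and all initial conditions if and only if $G$ is diagonally stable.
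\end{corollary}

\begin{remark}
We do not classify the boundary case $\delta(G)=0$, where $G$ alone does not determine the answer. For instance, let $f=0$ and let $G$ be the $2\times2$ matrix of ones. If $n=1$ and $B=C^T=[1\ \ 1]$, the outputs synchronize by \cite{shafi}. If $n=2$, $B=G$ and $C=I$, then $y_i^{(1)}-y_i^{(2)}$ is constant at each node, and in general they do not.
\end{remark}

\begin{remark}\label{block}
Theorem \ref{sync} also holds for vector-valued channels, with the squared norm in (\ref{law}), if $\Omega G+G^T\Omega>0$ for a block diagonal $\Omega$ with one positive definite block $\Omega_q$ per channel. In the proof, one replaces $\omega_qR^{(q)}$ by $R^{(q)}\otimes\Omega_q$. In particular, if all outputs share one graph and one weight per link, it suffices that $-G$ be Hurwitz. Thus, when $-G$ is Hurwitz and Assumption \ref{zero} holds, the escape in Theorem \ref{escape} is caused by adapting the channels separately.
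\end{remark}

\begin{example}
Let $n=m=3$, $f=0$, $C=I$, and
\[
B=G=\begin{bmatrix}1&0&-a\\1&1&0\\1&1&1\end{bmatrix},\qquad a>0 .
\]
The case $a=50$ is a known example from the literature on D-stability, which is surveyed in \cite{hershkowitz}. Every principal minor of $G$ equals $1$ or $1+a$. For positive $D=\diag(d_1,d_2,d_3)$, the characteristic polynomial of $-GD$ is
\[
\lambda^3+(d_1+d_2+d_3)\lambda^2+\big(d_1d_2+d_2d_3+(1+a)d_1d_3\big)\lambda+d_1d_2d_3,
\]
so $G$ is D-stable by the Routh--Hurwitz test. Consequently, for every $a$, any positive static weights synchronize a connected network if the three Laplacians are proportional. By Remark \ref{block}, so does adaptation with one shared weight per link. With separate adaptation, the behavior changes at $a=8$.

If $a<8$, write $a=s^4-s^3$ with $1<s<2$, and take $\Omega=\diag(1,s^2,s^4)$. Then
\[
\Omega^{-1/2}(\Omega G+G^T\Omega)\,\Omega^{-1/2}=(2-s)I+s\mathbf 1\mathbf 1^T>0 .
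\]
Theorem \ref{sync} gives synchronization on all connected graphs, although no positive diagonal $\Omega$ makes $\Omega G$ symmetric.

If $a>8$, choose $\tau,\epsilon>0$ with $4/a<\tau<(1-3\epsilon)/2$. Take six nodes $1,2,3,1',2',3'$ and the following seven oriented links:
\[
\begin{array}{c|c|c|c}
\mbox{channel}&\mbox{links}&\varphi_e&-(H\varphi)_e\\ \hline
1&1\to2,\ \ 2'\to1'&2&a\tau-4\\
2&3'\to1,\ \ 1'\to3&1-\epsilon&2\epsilon\\
2&2\to2'&2(1-\epsilon)&4\epsilon\\
3&3\to2,\ \ 2'\to3'&\tau&1-3\epsilon-2\tau
\end{array}
\]
To verify the last column we use (\ref{drop}), with $u^{(q)}=\sum_{q(e)=q}\varphi_eb_e$ and $w^{(q)}=-\sum_{q'}G_{qq'}u^{(q')}$. These vectors take opposite values at $i$ and $i'$, and their values at the nodes $1,2,3$ are
\[
\begin{array}{lll}
u^{(1)}=(2,-2,0),&u^{(2)}=(1-\epsilon)(-1,2,-1),&u^{(3)}=(0,-\tau,\tau),\\[2pt]
w^{(1)}=(-2,\,2-a\tau,\,a\tau),&w^{(2)}=(-1-\epsilon,\,2\epsilon,\,1-\epsilon),&w^{(3)}=(-1-\epsilon,\,2\epsilon+\tau,\,1-\epsilon-\tau).
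\end{array}
\]
Thus $\varphi_e>0>(H\varphi)_e$ on all seven links. We make each graph connected by adding links between nodes with different values of $w^{(q)}$, oriented toward the smaller value. If $\varphi_e>0$ is small on the added links, the strict inequalities hold on every link. The gains $\gamma_e=-\varphi_e/(H\varphi)_e^3$ then make $x^*=-\cB\varphi$ a profile. For every $s>0$, however small, this six-node network has the solution
\[
x(t)=s\,x^*\sec(st),\qquad k(t)=s\,k^*\tan(st),
\]
which starts from zero weights and escapes at $t=\pi/(2s)$.

Finally, write $u_i=(u_i^{(1)},u_i^{(2)},u_i^{(3)})^T$. For every positive diagonal $\Omega$,
\[
\sum_iu_i^T\Omega Gu_i=\sum_e\omega_{q(e)}\varphi_e(H\varphi)_e<0 .
\]
The inequalities $(H\varphi)_e<0$ persist when a small multiple of $I$ is added to $G$, so $\delta(G)<0$. By Theorem \ref{escape}(b), for every $a>8$ there is also a network with unit adaptation gains on which an open set of initial states escapes.
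\end{example}

\end{document}
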